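# MINIMAX ESTIMATION OF SHANNON ENTROPY ON SPHERES OF ARBITRARY DIMENSION USING MOMENTS

Claude

*Autonomous unpublished manuscript*

## Summary

The minimax absolute error of entropy estimation on the $d$-dimensional sphere is determined up to factors that depend on neither $d$ nor the sample size $n$. The log-density is assumed to have a known concave modulus of continuity $\omega$, with $\kappa=\omega(d^{-1/2})$ bounded by a constant. Put $m=n\kappa^2$. For $e<m\le e^d$ the error is of order $\omega((dJ)^{-1/2})^2$, where $J=\max\{1,\ln m/\ln(ed/\ln m)\}$, and for $m\le e$ it is of order $\kappa^2$. For $m\ge e^d$ and a Hölder modulus of exponent $0<s\le1$, it is of order $\kappa^2(d^{-s}m^{-4s/(4s+d)}+m^{-1/2})$. We also treat densities that may vanish, with the modulus imposed on the density itself. If $n\le e^d$ and $\kappa$ is a sufficiently large constant, the square in the first rate is then replaced by the first power.

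*Key words:* empirical moments; high dimension; minimax risk; modulus of continuity; spherical data.

## 1. Introduction

For directional data, a basic measure of departure from uniformity is the Shannon entropy of the density $f$:

$$H(f)=-\int f\ln f\,d\sigma. \tag{1}$$

Here $\sigma$ is the uniform probability measure on $\mathbf S=\mathbf S^{p-1}\subset\mathbb R^p$, and $d=p-1\ge1$. Using surface measure instead changes (1) by a known constant. We observe i.i.d. vectors $X_1,\dots,X_n$ with density $f$.

Mnatsakanov, Li & Harner (2011) estimated (1) by counting observations in spherical caps. For a continuous positive $f$, their Theorem 2 bounds the $L_1$-error by three terms: a term of order $n^{-1/2}$, the oscillation of $f$ over a cap, and a stochastic term that is small when the caps contain many observations. For fixed $d$ and an $s$-Hölder density this gives $n^{-s/(2s+d)}$, up to a logarithmic factor. However, when $d\to\infty$ and $\ln n=o(d)$, a cap of measure at least $1/n$ has angular radius at least $\pi/2-o(1)$. The oscillation is then no longer a local quantity.

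Faster rates are known on Euclidean domains of fixed dimension. For densities bounded away from zero, the theory of smooth integral functionals gives the optimal rate $n^{-4s/(4s+d)}+n^{-1/2}$; see Birgé & Massart (1995), Kerkyacharian & Picard (1996), Laurent (1996) and Robins *et al.* (2008). Berrett, Samworth & Yuan (2019) constructed efficient nearest neighbour estimators. Han *et al.* (2020) allowed the density to vanish and obtained $(n\ln n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2$. The constants in these results depend on $d$, so they do not determine the risk when $d$ grows.

In growing dimension, Goldfeld *et al.* (2020) proved that exponentially many observations are needed for the entropy of a Gaussian convolution. On high-dimensional spheres, Cutting, Paindaveine & Verdebout (2017) studied tests of uniformity. Ghorbani *et al.* (2021) showed that kernel regression with $n=d^\beta$ fits a polynomial of degree about $\beta$.

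The aim of this article is to replace the bound of Mnatsakanov *et al.* by matching upper and lower bounds that are uniform in the dimension. We assume that the modulus of continuity at distance $d^{-1/2}$ is bounded by a constant. For Hölder log-densities with $s\le1$, we then find the order of the risk for every pair $(n,d)$. For an arbitrary concave modulus, we find it for sample sizes up to an exponential in $d$. The exponent $4s/(4s+d)$ is classical. To our knowledge, the sharp dependence on $d$ and the rates below exponential sample sizes are new for these classes.

Section 2 constructs the estimators and states Theorems 1 and 2. Section 3 treats densities that may vanish. Section 4 contains an example and Section 5 a discussion. All proofs are in the Appendix.

## 2. Estimation on the unit sphere $\mathbf S^{p-1}$

Integrals, inner products and norms $\|\cdot\|_q$ refer to $\sigma$ unless another measure is shown. Let $\rho$ be the geodesic distance. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies

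$$\min(1,a)\,\omega(r)\le\omega(ar)\le\max(1,a)\,\omega(r). \tag{2}$$

A function $\phi$ *has modulus* $\omega$ if $|\phi(x)-\phi(y)|\le\omega(\rho(x,y))$ for all $x,y$. Let $\mathcal F_\omega$ be the class of positive densities whose logarithm has modulus $\omega$. Every continuous positive density belongs to some $\mathcal F_\omega$. The minimax risk over a class $\mathcal F$ is

$$R_n(\mathcal F)=\inf_{\widehat H}\sup_{f\in\mathcal F}\mathrm E_f|\widehat H-H(f)|.$$

Let $\Delta$ be the Laplace–Beltrami operator. The spherical harmonics of degree $k$ are eigenfunctions of $-\Delta$ with eigenvalue $\lambda_k=k(k+d-1)$. Let $\Pi_k$ be the orthogonal projection onto the polynomials of degree at most $k$, and let $N_k$ be its rank. Its kernel satisfies

$$|\Pi_k(x,y)|\le\Pi_k(x,x)=\|\Pi_k(x,\cdot)\|_2^2=N_k.$$

With $D_k=\binom{k+d}{d}$, we have $N_k\le2D_k$ and, for $k\ge1$,

$$\max\{(1+d/k)^k,(1+k/d)^d\}\le D_k\le\min\{e^k(1+d/k)^k,\ e^d(1+k/d)^d\}. \tag{3}$$

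Operators with continuous kernels act on finite signed measures in the usual way.

For $n\ge4$, take four disjoint blocks of $n_0=\lfloor n/4\rfloor$ observations, with empirical measures $\mu_0,\dots,\mu_3$. The polynomial $\Pi_k\mu_0$ encodes the empirical moments of order at most $k$. Put

$$\|\phi\|_*=\sum_{q\in\mathcal Q}q^{-2}\|\phi\|_q,\qquad \mathcal Q=\{8,16,32,\dots\},$$

and fit these moments by choosing

$$g\in\operatorname*{arg\,min}_{g'\in\mathcal F_\omega}\|\Pi_kg'-\Pi_k\mu_0\|_*. \tag{4}$$

The class $\mathcal F_\omega$ is compact in $C(\mathbf S)$ and the criterion is jointly continuous in $g'$ and the data. Hence a measurable minimizer exists. Our first estimator is

$$\widehat H_1=-\int\ln g\,d\mu_1. \tag{5}$$

For large samples we add quadratic and cubic Taylor corrections, following the scheme of Birgé & Massart (1995) and Kerkyacharian & Picard (1996). To control the effect of the dimension, we smooth the cubic term with the operator

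$$M=\exp(-t^2\Delta^2),\qquad t=d^{-3/2}v^{-2}, \tag{6}$$

where $v\ge1$ is a parameter. For $i=1,2,3$, define the signed measures

$$\nu_i=g^{-1/2}(\mu_i-g\sigma),\qquad \nu_i'=g^{-2/3}(\mu_i-g\sigma).$$

Given a second degree $l$, set

$$\widehat Q=\int\Pi_l\nu_2\,d\nu_1,\qquad \widehat T=\int(3I-2M)(M\nu_2'\cdot M\nu_3')\,d\nu_1',$$

$$\widehat H_2=\widehat H_1-\tfrac12\widehat Q+\tfrac16\widehat T. \tag{7}$$

Fix $K\ge1$ and consider the conditions

$(A_1)$: $\kappa:=\omega(d^{-1/2})\le K$;

$(A_2)$: $\omega(r)=Lr^s$ for some $L>0$ and $0<s\le1$.

Throughout, $c$ and $C$ are positive constants that depend **only on $K$** and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Put $m=n\kappa^2$ and define

$$J(x)=\begin{cases}1,&0<x\le e,\\[2pt] \max\left\{1,\dfrac{\ln x}{\ln(ed/\ln x)}\right\},&e<x\le e^d,\end{cases}\qquad \psi(x)=\omega\left(\frac1{\sqrt{d\,J(x)}}\right).$$

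Note that $J(x)\le J(e^d)=d$. The next lemma identifies $J$ as the order of the usable moments.

**Lemma 1.** *Let $0<x\le e^d$. The following statements hold with absolute constants.*

(i) *If $x\ge1$, some integer $k\ge0$ satisfies $\lambda_{k+1}\ge c\,dJ(x)$ and $N_k\le2x^{1/4}$.*

(ii) *Some odd $k$ satisfies $\lambda_k\le C\,dJ(x)$ and $D_k\ge cx^2$.*

**Theorem 1.** *Let $\omega$ be any modulus satisfying $(A_1)$. For all $n,d\ge1$ with $m\le e^d$,*

$$R_n(\mathcal F_\omega)\asymp\psi(m)^2.$$

**Theorem 2.** *Under $(A_1)$ and $(A_2)$, for all $n,d\ge1$,*

$$R_n(\mathcal F_\omega)\asymp\begin{cases}\kappa^2J(m)^{-s},&m\le e^d,\\[2pt] \kappa^2\left(d^{-s}m^{-4s/(4s+d)}+m^{-1/2}\right),&m>e^d.\end{cases}$$

The upper bounds are attained by $\widehat H_1$ or $\widehat H_2$, with parameters given in the Appendix. When $m\le e$ or $n<4$, the estimator $0$ suffices.

**Remark 1.** In a fixed dimension, every modulus satisfies $(A_1)$ for some $K$. The condition does not bound $\inf f$ or $\sup f$ uniformly in $d$. It allows $\ln f$ to oscillate by an amount of order $\sqrt d$.

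## 3. Estimation when the density may vanish

Let $\mathcal G_\omega$ be the class of all densities $f\ge0$ that themselves have modulus $\omega$. For this class the minimization (4) is unnecessary. For $0<b\le1$, put

$$\tilde g=\max(\Pi_k\mu_0,b),\qquad \widehat H_3=-\int\ln\tilde g\,d\mu_1+\int\tilde g\,d\sigma-1. \tag{8}$$

**Theorem 3.** *There is an absolute constant $K_0\ge1$ such that, for every modulus with $K_0\le\kappa\le K$ and all $n\le e^d$,*

$$R_n(\mathcal G_\omega)\asymp\psi(n).$$

*For $n\ge4$, the upper bound is attained by $\widehat H_3$.*

**Remark 2.** Suppose that $n\ge4$ and that $f\in\mathcal G_\omega$ satisfies $f\ge b$, as in Mnatsakanov *et al.* (2011). The proof of Theorem 3 gives, for every modulus and with an absolute constant,

$$\mathrm E|\widehat H_3-H(f)|\le C\left\{\frac{\omega(\lambda_{k+1}^{-1/2})^2+N_k/n}{b}+\frac{\ln(N_k/b)}{\sqrt n}\right\}.$$

The modulus again enters squared, and the estimator (8) does not use $\omega$.

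## 4. Worked example

Take $\omega(r)=\sqrt d\,r$, so that $s=\kappa=1$. The class $\mathcal F_\omega$ is defined by the linear inequalities $f(x)\le e^{\omega(\rho(x,y))}f(y)$, so it is closed under mixing. It contains all mixtures of Fisher–Bingham densities proportional to $\exp(a^\top x+x^\top Ax)$ with $|a|+2\|A\|_{\mathrm{op}}\le\sqrt d$. These include von Mises–Fisher densities with concentration up to $\sqrt d$. Theorem 2 gives the following orders.

| Sample size | Order of the minimax error |
|---|---|
| $n=\lceil d^\beta\rceil$, $\beta\ge1$ fixed, $d$ large | $1/\beta$ |
| $n=\lceil\exp(d^\alpha)\rceil$, $0<\alpha<1$ fixed, $d$ large | $(1-\alpha)d^{-\alpha}\ln d$ |
| $n\ge e^d$, any $d$ | $d^{-1}n^{-4/(4+d)}+n^{-1/2}$ |

Thus, for a small fixed $\epsilon$ and large $d$, the sample size needed for error $\epsilon$ lies between $d^{c/\epsilon}$ and $d^{C/\epsilon}$. As $d\to\infty$, uniformly consistent estimation over this class is possible if and only if $\ln n/\ln d\to\infty$.

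## 5. Discussion and conclusion

Under $(A_1)$, the results improve the bound of Mnatsakanov *et al.* (2011) in three ways.

(i) In Theorems 1 and 2, the oscillation over a cap is replaced by the square of the modulus of $\ln f$ at the spectral scale $\lambda_k^{-1/2}$. This scale is at most $d^{-1/2}$, even for small samples.

(ii) The constants involve neither the dimension nor $\inf f$ nor $\sup f$.

(iii) In the stated ranges, no estimator does better by more than a factor depending on $K$.

There are also limitations. The estimators (5) and (7) use $\omega$, and we make no claim about the cost of computing (4). For $m>e^d$ we determine the risk only for Hölder moduli, and Theorem 3 is restricted to $n\le e^d$. Smoothness $s>1$ and unbounded $\kappa$ are not covered.

## APPENDIX: The Proofs of Theorems

Write $P_r=e^{r\Delta}$ for the heat semigroup, which contracts every $L_q$. Put $\delta_k=\omega(\lambda_{k+1}^{-1/2})$. Since $1-e^{-1}>1/2$, expansion in spherical harmonics gives

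$$\|\phi-\Pi_k\phi\|_2\le2\|\phi-P_{1/\lambda_{k+1}}\phi\|_2. \tag{9}$$

We use three standard facts. For the first two, see Bakry, Gentil & Ledoux (2014, Chapters 4 and 5).

(F1) If $\phi$ is $\ell$-Lipschitz on $\mathbf S$, then $\int e^{a(\phi-\int\phi)}\le e^{a^2\ell^2/(2d)}$ for all real $a$. For the standard Gaussian measure on a Euclidean space, the corresponding bound is $e^{a^2\ell^2/2}$.

(F2) $\|\nabla P_r\phi\|_\infty\le(2r)^{-1/2}\|\phi\|_\infty$.

(F3) (Bernstein's inequality.) An average of $n_0$ centred i.i.d. variables, bounded by $A$ and with variance at most $V$, has $L_q$-norm at most $C(\sqrt{qV/n_0}+qA/n_0)$ for $q\ge2$.

**Proof of Lemma 1.** For $x\le e$, take $k=0$ in (i) and $k=1$ in (ii). Otherwise put $y=\ln x\le d$ and $z=\ln(ed/y)\ge1$. We use that $a\mapsto a\ln(1+d/a)$ is increasing.

For (i), let $a=c_0y/z$ with $0<c_0\le1$, and let $k=\lfloor a\rfloor$. By (3),

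$$\ln D_k\le a\ln(2ed/a)=\frac{c_0y}{z}\{z+\ln(2z/c_0)\}\le c_0y\{2+\ln(2/c_0)\}.$$

This is at most $y/4$ for a small absolute $c_0$. Also $\lambda_{k+1}\ge d(k+1)\ge c_0dJ(x)$.

For (ii), suppose first that $z\ge3$. Let $k$ be the least odd integer not below $4y/z$. Then $k\le6J(x)$, and

$$\ln D_k\ge\frac{4y}{z}\ln\frac{ze^{z-1}}4\ge2y.$$

If $z<3$, then $J(x)\ge d/(3e^2)$. Take the odd $k\in\{7d,7d+1\}$, for which $D_k\ge8^d\ge x^2$. In both cases $k\le CJ(x)\le Cd$, so $\lambda_k\le CdJ(x)$. ∎

### Upper bounds

**Lemma 2.** *If $\phi$ has modulus $\omega$, then for $q\ge2$, $r>0$ and real $a$,*

$$\|\phi-P_r\phi\|_q\le C\sqrt q\,\omega(\sqrt r),\qquad \int e^{a(\phi-\int\phi)}\le e^{|a|\kappa+a^2\kappa^2/2}, \tag{10}$$

*with an absolute $C$. If $(A_1)$ holds and $f,g\in\mathcal F_\omega$, then*

$$\|f\|_q+\|1/f\|_q\le e^{Cq},\qquad \|\ln f\|_4\le C\kappa,\qquad \|\ln f\|_\infty\le C\sqrt d. \tag{11}$$

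*Moreover, for $0\le a\le1$, the function $h_a=(f-g)g^{-a}$ satisfies*

$$\|h_a-P_rh_a\|_q\le e^{C_1q}\omega(\sqrt r),\qquad C_1=C_1(K)>0. \tag{12}$$

**Proof.** For $b>0$, put $\ell=\omega(b)/b$ and $\phi_b(x)=\inf_y\{\phi(y)+\ell\rho(x,y)\}$. This function is $\ell$-Lipschitz. By (2), $\omega(\rho)\le\omega(b)+\ell\rho$, so $0\le\phi-\phi_b\le\omega(b)$. Taking $b=d^{-1/2}$ and applying (F1) gives the second bound in (10).

For the first bound we use the forward–backward martingale argument of Lyons & Zheng (1988). Let $(B_r)$ be the stationary diffusion with generator $\Delta$, and set

$$\Omega_q(\phi)=(\mathrm E|\phi(B_r)-\phi(B_0)|^q)^{1/q}.$$

Jensen's inequality gives $\|\phi-P_r\phi\|_q\le\Omega_q(\phi)$. If $F$ is smooth and $\ell$-Lipschitz, then

$$F(B_r)-F(B_0)-\int_0^r\Delta F(B_z)\,dz$$

is a continuous martingale with quadratic variation at most $2\ell^2r$. Its $L_q$-norm is therefore at most $C\ell\sqrt{qr}$. By reversibility, the same bound holds for $F(B_0)-F(B_r)-\int_0^r\Delta F(B_z)\,dz$. Subtracting gives $\Omega_q(F)\le C\ell\sqrt{qr}$, and this extends to Lipschitz $F$ by smoothing. With $F=\phi_{\sqrt r}$ we obtain

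$$\Omega_q(\phi)\le C\sqrt q\,\omega(\sqrt r).$$

Now take $\phi=\ln f$. Jensen's inequality and (10) with $a=1$ give $-\kappa-\kappa^2/2\le\int\ln f\le0$. The choices $a=\pm q$ and $a=\pm1/\kappa$ then give the first two bounds in (11). Since $\ln f$ vanishes somewhere, $\|\ln f\|_\infty\le\omega(\pi)\le\pi K\sqrt d$.

Finally, $|e^x-e^y|\le|x-y|(e^x+e^y)$ implies $\Omega_q(e^\phi)\le2\|e^\phi\|_{2q}\Omega_{2q}(\phi)$. Apply this to $\phi=\ln f-a\ln g$ and to $\phi=(1-a)\ln g$. Both have modulus $2\omega$, and $\|e^\phi\|_{2q}\le e^{Cq}$ by (11). This proves (12). ∎

The next lemma shows that fitting moments controls the $L_8$-error with no loss in the dimension. Interpolation bounds for a semigroup acting on high-degree functions are a familiar tool; see Mendel & Naor (2014). Here we iterate such a bound over the exponent.

**Lemma 3.** *Assume $(A_1)$, let $f\in\mathcal F_\omega$, and let $g$ be given by (4). Then*

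$$(\mathrm E\|f-g\|_8^4)^{1/4}\le C(\delta_k+\eta_k),\qquad \eta_k=\left(\frac{N_k\min(N_k,\|f\|_\infty)}n\right)^{1/2}+\frac{N_k}n.$$

**Proof.** Let $Z=\Pi_k\mu_0-\Pi_kf$. The kernel bounds and (F3) give $(\mathrm E|Z(x)|^q)^{1/q}\le Cq\eta_k$ for every $x$. By Fubini's theorem and Jensen's inequality, $(\mathrm E\|Z\|_q^4)^{1/4}\le Cq\eta_k$ for $q\in\mathcal Q$. Minkowski's inequality yields $(\mathrm E\|Z\|_*^4)^{1/4}\le C\eta_k$.

Put $h=f-g$ and $\xi=\|\Pi_kh\|_*$. By (4), $\xi\le2\|Z\|_*$. It therefore suffices to show that $\|h\|_8\le C(\delta_k+\xi)$.

Let $h^\perp=h-\Pi_kh$ and $q\in\mathcal Q$. Hölder's inequality with $\theta=1/(q-1)$ gives

$$\|P_rh^\perp\|_q\le\|P_rh^\perp\|_2^\theta\,\|P_rh^\perp\|_{2q}^{1-\theta}\le e^{-r\lambda_{k+1}/q}\|h^\perp\|_{2q}.$$

We also have

$$\|h^\perp\|_q\le\|h-P_rh\|_q+2\|\Pi_kh\|_q+\|P_rh^\perp\|_q.$$

Choose $r=(C_1+2)q^2/\lambda_{k+1}$. By (2) and (12),

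$$\|h^\perp\|_q\le Cqe^{C_1q}\delta_k+2q^2\xi+e^{-(C_1+2)q}\|h^\perp\|_{2q}.$$

The number $Y=\sup_{q\in\mathcal Q}e^{-(C_1+1)q}\|h^\perp\|_q$ is finite because $h^\perp$ is bounded. Multiplying the last inequality by $e^{-(C_1+1)q}$ gives $Y\le C(\delta_k+\xi)+e^{-8}Y$. Thus $Y\le C(\delta_k+\xi)$, and

$$\|h\|_8\le e^{8(C_1+1)}Y+64\xi\le C(\delta_k+\xi).\qquad∎$$

**Lemma 4.** *Let $M$ and $t$ be as in (6), and let $h\in L_4$ be real. The following statements hold with absolute constants.*

(i) $\|Mh\|_4\le\sqrt2\,\|h\|_4$.

(ii) $\|h-Mh\|_4\le C\sup_{0<r\le t}\|h-P_rh\|_4$.

(iii) *The number $N_M=\|M(x,\cdot)\|_2^2$ does not depend on $x$, and $N_M\le(Cv)^d$.*

**Proof.** Put $\zeta=e^{-i\pi/3}$. The operators $P_{r\zeta}$, $r\ge0$, contract complex $L_4$. This is a case of the theorem of Liskevich & Perelmuter (1995), and it can be checked directly. For a polynomial $V_0$ and $V=P_{r\zeta}V_0$, integration by parts gives

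$$\frac{d}{dr}\int|V|^4=-4\operatorname{Re}\left\{\zeta\int\left(2|V|^2|\nabla V|^2+\bar V^2\,\nabla V\cdot\nabla V\right)\right\}\le0,$$

because $2\operatorname{Re}\zeta=1$ and $|\nabla V\cdot\nabla V|\le|\nabla V|^2$.

For $\lambda\ge0$ we have $e^{-\lambda^2}=\pi^{-1/2}\operatorname{Re}\int_0^\infty e^{-y^2/4+iy\lambda}\,dy$. Rotating the contour to $y=re^{i\pi/6}$ gives

$$Mh=\operatorname{Re}\int_0^\infty w(r)P_{rt\zeta}h\,dr,\qquad w(r)=\pi^{-1/2}e^{i\pi/6}\exp(-r^2e^{i\pi/3}/4).$$

Here $|w(r)|=\pi^{-1/2}e^{-r^2/8}$, $\int_0^\infty|w|\,dr=\sqrt2$ and $\operatorname{Re}\int_0^\infty w\,dr=1$. This proves (i).

Let $\beta$ be the supremum in (ii), and put $h^\circ=t^{-1}\int_0^tP_rh\,dr$. Then $\|h-h^\circ\|_4\le\beta$ and $t\|\Delta h^\circ\|_4=\|P_th-h\|_4\le\beta$. Hence $\|h-P_{rt\zeta}h\|_4\le(2+r)\beta$. Integrating against $|w|$ proves (ii).

By the addition formula, $N_M$ is the sum of $e^{-2t^2\lambda_j^2}$ over all eigenvalues, counted with multiplicity. For an integer $a\ge0$ and $adv\le j<(a+1)dv$, we have $t^2\lambda_j^2\ge da^4$. By (3), these degrees have total multiplicity at most $2\{e(a+2)v\}^d$. Therefore

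$$N_M\le2(ev)^d\sum_{a\ge0}\{(a+2)e^{-2a^4}\}^d\le(Cv)^d.\qquad∎$$

**Proof of the upper bound in Theorem 1.** By (11),

$$0\le-H(f)\le\int(f-1)\ln f\le\int(1+f)\ln^2f\le C\kappa^2. \tag{13}$$

By (2), $\psi(m)^2\ge\kappa^2/J(m)$. If $m\le e$ or $n<4$, then $J(m)\le C$, and the estimator $0$ suffices.

Let $n\ge4$. Given $g$, the bias of $\widehat H_1$ satisfies

$$0\le\int f\ln(f/g)\le\int\frac{(f-g)^2}{g}\le C\|f-g\|_8^2.$$

Its conditional variance is at most $n_0^{-1}\|f\|_2\|\ln g\|_4^2\le C\kappa^2/n$. Lemma 3 therefore gives, for every $k$ and with no restriction on $m$,

$$\mathrm E|\widehat H_1-H(f)|\le C\left(\delta_k^2+N_k^2/n+\kappa/\sqrt n\right). \tag{14}$$

For $e<m\le e^d$, take $k$ from Lemma 1(i) with $x=m$. Then $\delta_k\le C\psi(m)$. The other two terms are at most

$$C\kappa^2m^{-1/2}\le C\kappa^2/\ln m\le C\psi(m)^2.\qquad∎$$

**Proof of the upper bound in Theorem 2.** The case $m\le e^d$ follows from Theorem 1, since $\psi(m)^2=\kappa^2J(m)^{-s}$. Let $m>e^d$. If $n<4$, then $m\le3K^2$ and (13) suffices. Assume $n\ge4$, and put

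$$u=m^{1/(d+4s)},\qquad r_*=\kappa^2d^{-s}u^{-4s}.$$

We must bound the risk by $C(r_*+\kappa^2m^{-1/2})$. Let $\gamma\in(0,1/2]$ be a constant depending only on $K$, to be fixed below.

If $\gamma u<1$, use (14) with the degree given by Lemma 1(i) for $x=e^d$. The risk is then at most $C\kappa^2(d^{-s}+m^{-1/2})$, and $\kappa^2d^{-s}\le\gamma^{-4}r_*$.

Suppose now that $\gamma u\ge1$. We use $\widehat H_2$ with

$$k=\lfloor\gamma du\rfloor,\qquad l=\lfloor\gamma du^2\rfloor,\qquad v=\gamma u^{3/2}.$$

Condition on $g$ and write $\varepsilon=\|f-g\|_8$. By (11), $\varepsilon\le C$ and $\|h_a\|_4\le C\varepsilon$ for $0\le a\le1$.

*Bias.* Taylor's formula for $x\ln x$, together with $\int(f-g)=0$, gives

$$\left|H(f)+\int f\ln g+\frac12\int h_{1/2}^2-\frac16\int h_{2/3}^3\right|\le\frac1{12}\int(f-g)^4(f^{-3}+g^{-3})\le C\varepsilon^4.$$

The measures $\nu_i$ and $\nu_i'$ have means $h_{1/2}\sigma$ and $h_{2/3}\sigma$. Thus $\widehat Q$ has mean $\|\Pi_lh_{1/2}\|_2^2$. By (9) and (12), this differs from $\int h_{1/2}^2$ by at most $C\delta_l^2$.

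Write $h=h_{2/3}$ and $A=3I-2M$. The mean of $\widehat T$ is $\int(Ah)(Mh)^2$. By Lemma 4 and (12),

$$\left|\int h^3-\int(Ah)(Mh)^2\right|=\left|\int(h-Mh)^2(h+2Mh)\right|\le C\varepsilon\,\omega(\sqrt t)^2.$$

*Variance.* By (11), we can choose $\tau=e^{C\sqrt d}/n$ so that $\|f\|_\infty/n\le\tau$ and, for every $\phi\in L_2$,

$$\operatorname{var}\int\phi\,d\nu_i\le\tau\|\phi\|_2^2,\qquad \operatorname{var}\int\phi\,d\nu_i'\le\tau\|\phi\|_2^2.$$

Conditioning on $\nu_2$ gives

$$\operatorname{var}\widehat Q\le\tau\,\mathrm E\|\Pi_l\nu_2\|_2^2+\tau\|h_{1/2}\|_2^2\le C\tau(\varepsilon^2+\tau N_l).$$

In $\widehat T$, replace $\nu_1',\nu_2',\nu_3'$ by their means one at a time. This writes $\widehat T-\mathrm E\widehat T$ as the sum of three orthogonal terms:

$$\int A(M\nu_2'\cdot M\nu_3')\,d(\nu_1'-h\sigma)+\int M(Ah\cdot M\nu_3')\,d(\nu_2'-h\sigma)+\int M(Ah\cdot Mh)\,d(\nu_3'-h\sigma).$$

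Pointwise, $\mathrm E(M\nu_i')^2\le W:=(Mh)^2+\tau N_M$. The $L_2$ operator norms of $A$ and $M$ are at most 3 and 1. With Lemma 4(i), it follows that

$$\operatorname{var}\widehat T\le9\tau\int W^2+2\tau\int(Ah)^2W\le C\tau(\varepsilon^2+\tau N_M)^2.$$

Including the variance of $\widehat H_1$, the conditional mean absolute error of $\widehat H_2$ is at most

$$C\left\{\frac\kappa{\sqrt n}+\varepsilon^4+\delta_l^2+\varepsilon\,\omega(\sqrt t)^2+\varepsilon\sqrt\tau+\tau\sqrt{N_l}+\tau^{3/2}N_M\right\}. \tag{15}$$

*Size of the terms.* By (3) and Lemma 4(iii),

$$N_k\le(4e\gamma u)^d,\qquad N_l\le(4e\gamma u^2)^d,\qquad N_M\le(C\gamma u^{3/2})^d.$$

Also $\tau\le e^{Cd}\kappa^2u^{-d-4s}$. None of these constants depends on $\gamma$. We can therefore fix $\gamma$ so small that

$$\max\{\tau N_k,\ \tau\sqrt{N_l},\ \tau^{3/2}N_M\}\le2^{-d}\kappa^2u^{-4s}\le r_*.$$

In particular, $\eta_k\le\sqrt{\tau N_k}+\tau N_k\le C\sqrt{r_*}$. Since $L=\kappa d^{s/2}$ and $\lambda_{j+1}\ge(j+1)^2$, Lemma 3 and the choice of parameters give

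$$(\mathrm E\varepsilon^4)^{1/4}\le C\kappa d^{-s/2}u^{-s},\qquad \delta_l^2\le Cr_*,\qquad \omega(\sqrt t)^2\le C\kappa^2d^{-s/2}u^{-3s}.$$

Hence $\mathrm E\varepsilon^4$ and $\omega(\sqrt t)^2\,\mathrm E\varepsilon$ are both at most $Cr_*$. Finally,

$$\sqrt\tau\,\mathrm E\varepsilon\le Ce^{C\sqrt d}\kappa^2m^{-1/2}u^{-s}.$$

For $d=1$ this is at most $C\kappa^2m^{-1/2}$. For $d\ge2$ we use $u\ge2$ to get

$$m^{-1/2}u^{-s}=u^{-4s}u^{s-d/2}\le2^{1-d/2}u^{-4s}.$$

Since $d\,e^{C\sqrt d}2^{-d/2}$ is bounded in $d$, the term is then at most $Cr_*$. As $\kappa/\sqrt n=\kappa^2m^{-1/2}$, taking expectations in (15) completes the proof. ∎

### Lower bounds

We use the chi-squared method for mixtures (Ingster & Suslina 2003), with a smoothed Gaussian field in place of the usual disjoint bumps. The smoothing step is related to the heat flow argument of De Ponti & Farinelli (2021) for Wasserstein distances of eigenfunctions.

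**Lemma 5.** *For each odd $k$ there is a random function $h$ on $\mathbf S$ with the following properties.*

(i) *It is odd and $\sqrt{\lambda_k}$-Lipschitz, and $|h|\le1$.*

(ii) *Let $\chi:\mathbf S\to[0,1]$ be even and continuous, and put $a=\int\chi^2$. Let $f_0$ be a continuous positive density equal to a constant $b$ on $\{\chi>0\}$, and let $0<\theta\le1/2$. If a class $\mathcal F$ contains $f_0$ and all realizations of $f_h=f_0+b\theta\chi h$, then*

$$nb\theta^2\le\frac{a\sqrt{D_k}}{100}\quad\text{implies}\quad R_n(\mathcal F)\ge\frac{ab\theta^2}{200}.$$

**Proof.** The harmonics of odd degree at most $k$ span the restrictions of the homogeneous polynomials of degree $k$. This space has dimension $D_k$. Choose an orthonormal basis of harmonics $Y_1,\dots,Y_{D_k}$ and independent standard normal variables $\xi_i$. Put

$$G=D_k^{-1/2}\sum_i\xi_iY_i,\qquad h=P_{1/\lambda_k}(\sin G).$$

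Property (i) follows from (F2) and the oddness of $G$.

Each $G(x)$ is standard normal by the addition formula. Gaussian integration by parts gives

$$\mathrm E\{\sin G(x)\,P_{1/\lambda_k}G(x)\}=\mathrm E\{\cos G(x)\}\,\mathrm E\{G(x)P_{1/\lambda_k}G(x)\}\ge e^{-1/2}e^{-1}.$$

Thus $\mathrm E\langle h,G\rangle\ge e^{-3/2}$, and the Cauchy–Schwarz inequality gives $\mathrm E\|h\|_2^2\ge e^{-3}$. The law of $h$ is rotation invariant, so $\mathrm Eh(x)^2\ge e^{-3}$ for every $x$.

For fixed $\phi\in L_2$, the map $(\xi_i)\mapsto\langle h,\phi\rangle$ is odd and has Lipschitz constant at most $\|\phi\|_2/\sqrt{D_k}$. By (F1),

$$\mathrm Ee^{\langle h,\phi\rangle}\le\exp\{\|\phi\|_2^2/(2D_k)\}. \tag{16}$$

Put $z=\theta\chi h$. This function is odd, so $f_h$ is a density and

$$\Gamma:=H(f_0)-H(f_h)=b\int\{(1+z)\ln(1+z)-z\}.$$

Since $|z|\le1/2$, the integrand lies between $z^2/3$ and $z^2$. Hence $0\le\Gamma\le b\theta^2$ and $\mathrm E\Gamma\ge ab\theta^2/(3e^3)$.

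Let $\mathbb P_0$ be the law of the sample under $f_0$, and let $\mathbb P_1$ be the mixture of its laws under $f_h$. With an independent copy $h'$ of $h$, (16) gives

$$\int\left(\frac{d\mathbb P_1}{d\mathbb P_0}\right)^2d\mathbb P_0=\mathrm E\left(1+b\theta^2\langle h,\chi^2h'\rangle\right)^n\le\exp\left(\frac{n^2b^2\theta^4}{2D_k}\right)\le1+\left(\frac a{100}\right)^2.$$

The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore at most $a/200$.

Let $\widehat H$ have maximal risk $R$ over $\mathcal F$, and let $U$ be $H(f_0)-\widehat H$ truncated to $[0,b\theta^2]$. Then $\mathrm E_0U\le R$ and $\mathrm E\Gamma-\mathrm E_1U\le R$. Consequently

$$2R\ge ab\theta^2\left(\frac1{3e^3}-\frac1{200}\right)\ge\frac{ab\theta^2}{100}.\qquad∎$$

**Proof of the lower bounds in Theorems 1 and 2.** Apply Lemma 5 with $f_0=\chi=1$ and $b=1$. Put $r=\lambda_k^{-1/2}$. By (2),

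$$|\ln f_h(x)-\ln f_h(y)|\le4\theta\min\{1,\rho(x,y)/r\}\le4\theta\,\frac{\omega(\rho(x,y))}{\omega(r)}.$$

Thus $f_h\in\mathcal F_\omega$ whenever $\theta\le\min\{1/2,\omega(r)/4\}$. Since $\omega(r)\le K$, we obtain, for every odd $k$,

$$R_n(\mathcal F_\omega)\ge c\min\left\{\omega(\lambda_k^{-1/2})^2,\ \sqrt{D_k}/n\right\}. \tag{17}$$

If $m\le e^d$, take $k$ from Lemma 1(ii) with $x=m$. The first entry in (17) is at least $c\psi(m)^2$. The second is at least $c\kappa^2\ge c\psi(m)^2$. This completes Theorem 1 and the first case of Theorem 2.

Now assume $(A_2)$ and $m>e^d$. Take the odd $k\in[du^2,du^2+2)$, where $u=m^{1/(d+4s)}$. Then $\lambda_k\le12d^2u^4$ and $D_k\ge u^{2d}$, so (17) gives

$$R_n(\mathcal F_\omega)\ge c\kappa^2d^{-s}u^{-4s}.$$

It remains to obtain the term $\kappa^2m^{-1/2}$. For $d\ge8$ it is already covered, because

$$d^{-s}u^{-4s}\ge d^{-1}m^{-1/3}\ge d^{-1}e^{d/6}m^{-1/2}\ge m^{-1/2}/6.$$

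For $d\le7$, consider $f_\theta(x)=1+\theta x_1$. This density belongs to $\mathcal F_\omega$ for $0\le\theta\le\min(1/2,\kappa/4)$. On that interval,

$$-\frac{d}{d\theta}H(f_\theta)=\int x_1\ln(1+\theta x_1)\ge\frac{2\theta}{3p}\ge\frac\theta{12}.$$

Take $\theta_0=\kappa/(8K)$ and $\theta_1=\theta_0(1+m^{-1/2})$. The two entropies differ by at least $c\kappa^2m^{-1/2}$. The Kullback–Leibler divergence between the two sample laws is at most $2n(\theta_1-\theta_0)^2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The two-point bound now gives $R_n(\mathcal F_\omega)\ge c\kappa^2m^{-1/2}$. ∎

### Densities that may vanish

**Proof of Theorem 3.** *Upper bound.* Let $f\in\mathcal G_\omega$. By (10), $|H(f)|\le\|f-1\|_2^2\le C$. This settles $n<4$, where $\psi(n)\ge c$.

Let $n\ge4$. Given $\tilde g$, the bias of $\widehat H_3$ satisfies

$$0\le\int\{f\ln(f/\tilde g)-f+\tilde g\}\le\int\frac{(f-\tilde g)^2}{\tilde g}\le\frac2b\left(\|f-\Pi_k\mu_0\|_2^2+\|(b-f)_+\|_2^2\right).$$

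By (9) and (10), $\mathrm E\|f-\Pi_k\mu_0\|_2^2\le C\delta_k^2+N_k/n_0$. Since $b\le\tilde g\le N_k$, the conditional variance is at most $\ln^2(N_k/b)/n_0$. Hence, with an absolute constant,

$$\mathrm E|\widehat H_3-H(f)|\le C\left\{\frac{\delta_k^2+N_k/n}b+b+\frac{\ln(N_k/b)}{\sqrt n}\right\}. \tag{18}$$

The summand $b$ is absent if $f\ge b$, which proves Remark 2.

Take $k$ from Lemma 1(i) with $x=n$, and take $b=\psi(n)/K\le1$. Then

$$\delta_k\le C\psi(n),\qquad N_k\le2n^{1/4},\qquad \psi(n)\ge\kappa J(n)^{-1/2}\ge(\ln n)^{-1/2}.$$

Every term in (18) is therefore at most $C\psi(n)$.

*Lower bound.* Put $z(x)=\sqrt p\,|x_1|$. The probabilities $\sigma(z\le1/4)$ and $\sigma(z\ge1)$ are positive for each $p\ge2$, and they have positive Gaussian limits as $p\to\infty$. Both are thus at least an absolute constant $c_1>0$. Set $K_0=6/c_1$ and

$$\chi=\min\{1,(2-4z)_+\},\qquad \chi_1=\min\{1,(2z-1)_+\}.$$

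Then $\chi\chi_1=0$, $\int\chi^2\ge c_1$ and $\int\chi_1\ge c_1$.

Take $k$ from Lemma 1(ii) with $x=n$, and put

$$r=\lambda_k^{-1/2},\qquad b=\frac{\omega(r)}K\le1,\qquad f_0=b+(1-b)\frac{\chi_1}{\int\chi_1}.$$

The density $f_0$ equals $b$ on $\{\chi>0\}$. Writing $\rho=\rho(x,y)$, we have by (2)

$$|f_0(x)-f_0(y)|\le\frac3{c_1}\min(1,\sqrt d\,\rho)\le\frac{3\,\omega(\rho)}{c_1\kappa}\le\frac{\omega(\rho)}2.$$

For $h$ as in Lemma 5, the function $\chi h$ is bounded by 1 and is $7\sqrt{\lambda_k}$-Lipschitz. It therefore has modulus $7\omega/\omega(r)$. It follows that $f_0$ and $f_0+b\theta\chi h$ belong to $\mathcal G_\omega$ whenever $\theta\le1/14$.

Since $D_k\ge cn^2$ and $b\le1$, a sufficiently small absolute $\theta$ meets the condition of Lemma 5(ii). We conclude that

$$R_n(\mathcal G_\omega)\ge cb\ge c\psi(n).\qquad∎$$

## References

BAKRY, D., GENTIL, I. & LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

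BERRETT, T.B., SAMWORTH, R.J. & YUAN, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann. Statist.* **47**, 288–318.

BIRGÉ, L. & MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

CUTTING, C., PAINDAVEINE, D. & VERDEBOUT, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *Ann. Statist.* **45**, 1024–1058.

DE PONTI, N. & FARINELLI, S. (2021). Indeterminacy estimates, eigenfunctions and lower bounds on Wasserstein distances. arXiv:2104.12097.

GHORBANI, B., MEI, S., MISIAKIEWICZ, T. & MONTANARI, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* **49**, 1029–1054.

GOLDFELD, Z., GREENEWALD, K., NILES-WEED, J. & POLYANSKIY, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* **66**, 4368–4391.

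HAN, Y., JIAO, J., WEISSMAN, T. & WU, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* **48**, 3228–3250.

INGSTER, YU.I. & SUSLINA, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

KERKYACHARIAN, G. & PICARD, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485–507.

LAURENT, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* **24**, 659–681.

LISKEVICH, V.A. & PERELMUTER, M.A. (1995). Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* **123**, 1097–1104.

LYONS, T.J. & ZHENG, W.A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271.

MENDEL, M. & NAOR, A. (2014). Nonlinear spectral calculus and super-expanders. *Publ. Math. Inst. Hautes Études Sci.* **119**, 1–95.

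MNATSAKANOV, R.M., LI, S. & HARNER, E.J. (2011). Estimation of multivariate Shannon entropy using moments. *Aust. N. Z. J. Stat.* **53**, 271–288.

ROBINS, J., LI, L., TCHETGEN, E. & VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.
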